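\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,cite}

\def\G{\mathcal{G}}
\def\E{\mathcal{E}}
\def\V{\mathcal{V}}
\newcommand{\F}{{\mathbb F}_p}
\newcommand{\OP}{\textsc{open}}
\newcommand{\CL}{\textsc{close}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\LARGE \bf Leader-following Consensus over Finite Fields on Every Fixed Rooted Digraph, without Communication and with Constant Memory per Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical linear agents of order $n$ over $\F$ are considered. Each follower measures its state relative to each of its neighbors, and has no other information and no communication channel. For every stabilizable agent model we construct one deterministic controller, with $O(n\log p)$ bits of memory per neighbor, that achieves exact leader-following consensus on every fixed digraph in which the leader reaches all $N$ followers. It converges in $O(nN^3)$ steps from arbitrary initial states of the agents and of the controllers. Unless the system matrix is nilpotent, stabilizability and reachability are also necessary, no linear time-invariant controller works on all such graphs, and no finite-state controller works under arbitrary switching among them.
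\end{abstract}

\section{Introduction}

Finite fields were brought into multi-agent control to model agents that can store and process only a few symbols \cite{pas14},\cite{sun13}. Over the real numbers, integrators agree under a simple local rule whenever the graph has a directed spanning tree \cite{ren05}. The linear theory over finite fields has no such theorem. Connectivity does not decide consensus, and the weights have to be designed for the network as a whole \cite{pas14}.

Xu and Hong \cite{xu14} posed the leader-following problem for higher-order agents over $\F$. They solved it for single-input agents with a common static gain when the graph of the followers is acyclic, and named general graphs and multiple inputs as the next cases. Later papers allow cycles, under conditions on a characteristic polynomial or on the transition graph of the entire network \cite{hen26},\cite{lin24},\cite{men20}. These results do not say whether a small agent, programmed before the network is known, can track a leader on an arbitrary digraph.

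Related questions arise in distributed computing, where convergence from every initial state is called self-stabilization \cite{dij74}. Initialized automata on bidirectional networks are studied in \cite{hen11}. Afek and Bremler \cite{afe97} build self-stabilizing spanning trees in strongly connected directed networks, with memory that grows with the network. On undirected networks, a constant number of pointers \cite{itk94} or of bits \cite{bli25} per node is enough. In \cite{bli25} the root emits tokens forever, and the time bound is exponential. Some lasting activity is unavoidable in this approach, since a self-stabilizing spanning tree algorithm that falls silent needs $\Omega(\log N)$ bits per node \cite{dol99}. All these algorithms use a communication channel. The agents of \cite{xu14} have none. They can only disturb their own states, they must stop doing so to reach consensus, and the leader never does so at all.

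We prove that the spanning tree condition can nevertheless be recovered. For a stabilizable agent model with any number of inputs, a single finite-state controller achieves consensus in polynomial time on all fixed digraphs rooted at the leader (Theorem \ref{thmMain}). It reads the relative state of each neighbor separately, and not only a weighted sum. It needs no weights, identifiers, initialization or bound on the network size, and it does not know which neighbor is the leader. For a non-nilpotent system matrix, we also show that neither a linear time-invariant controller nor an extension to arbitrary switching is possible (Theorem \ref{thmLim}).

The difficulty is a cycle of followers that copy a wrong trajectory from one another. A follower that notices the disagreement cannot tell which side is right, so it must disturb everything downstream. This disturbance has to reach agents at any distance and then die out, although no agent can count hops. Our main tool is an alarm whose duration grows at every hop, until it is too long to go around any cycle. Two ingredients are borrowed. Signaling through control actions is an old idea in decentralized control \cite{wit68}. Letting a value spread more slowly than its cancellation is related to the power supply method of \cite{afe97}. Terminating floods in undirected networks, from prescribed initial states, are studied in \cite{hus19},\cite{par24}.

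Section II collects the notation and Section III states the problem. Section IV contains the controller, the lemmas, the two theorems and an example. Section V concludes.

\section{Preliminaries}

\subsection{Linear System over Finite Field}

Let $\F$ be the field with $p$ elements, $A\in\F^{n\times n}$ and $B\in\F^{n\times m}$. Let $\mathcal R$ be the column space of $[B,AB,\dots,A^{n-1}B]$.

\begin{dfn}
The pair $(A,B)$ is \emph{stabilizable} if the map induced by $A$ on $\F^n/\mathcal R$ is nilpotent.
\end{dfn}

Stabilizability is equivalent to the existence of $K\in\F^{m\times n}$ with $(A-BK)^n=0$; see \cite{xu14}. Every orbit of $A$ is eventually periodic. Hence, if $A$ is not nilpotent, there are $w\in\F^n$ and $P\ge1$ with
\begin{equation}\label{eqPer}
A^Pw=w\neq0.
\end{equation}

\subsection{Graph Theory}

The interaction graph is a digraph $\G=(\V,\E)$ without loops or parallel edges, where $\V=\{0,1,\dots,N\}$. Vertex $0$ is the leader and has no incoming edge. The other vertices are the followers. The \emph{neighbors} of $i$ form the set $N_i=\{j:(j,i)\in\E\}$. We call $\G$ \emph{rooted} if every follower can be reached from $0$ along a directed path. All time intervals below are intervals of integers.

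\section{Problem Statement}

The leader and the followers obey
\begin{align}
x_0(t+1)&=Ax_0(t),\label{eqLeader}\\
x_i(t+1)&=Ax_i(t)+Bu_i(t),\quad i=1,\dots,N,\label{eqFollow}
\end{align}
with $x_i\in\F^n$ and $u_i\in\F^m$. Follower $i$ measures $y_{ij}=x_j-x_i$ for each $j\in N_i$. Let $y_i$ be the list of these vectors, in an arbitrary fixed order.

\begin{dfn}
A \emph{finite-state controller} consists, for each $d\ge0$, of a finite set $Q_d$ and maps $f_d,g_d$. A follower with $d$ neighbors has an internal state $q_i\in Q_d$ and applies
\begin{equation}\label{eqCtrl}
\begin{aligned}
u_i(t)&=g_d(q_i(t),y_i(t)),\\
q_i(t+1)&=f_d(q_i(t),y_i(t)).
\end{aligned}
\end{equation}
The controller is \emph{linear} if each $Q_d$ is a vector space over $\F$ and all the maps are linear.
\end{dfn}

\begin{dfn}
A controller \emph{achieves consensus} on $\G$ if, for every ordering of the neighbors and all initial values of $x_0,\dots,x_N$ and $q_1,\dots,q_N$, we have $x_i(t)=x_0(t)$ for all $i$ and all large $t$.
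\end{dfn}

The internal states are never seen by other agents. Since their initial values are arbitrary, consensus is restored after any transient fault. We look for one controller, depending only on $(A,B)$, that achieves consensus on every rooted graph. If $A$ is nilpotent, $u_i=0$ does so. We therefore assume from now on that $A$ is not nilpotent.

\begin{rem}
The protocol of \cite{xu14} uses the $y_{ij}$ only through one weighted sum. With prescribed weights this can lose too much information. Take $p=2$, the edges $(0,1),(0,2),(1,2)$, and unit weights. No measured sum depends on $x_2$, so adding $A^tw$ to $x_2(t)$ goes unnoticed.
\end{rem}

\section{Consensus Conditions}

Put $\delta_i=x_i-x_0$ and $u_0=0$. By (\ref{eqLeader}) and (\ref{eqFollow}),
\begin{equation}\label{eqRel}
y_{ij}(t+1)=Ay_{ij}(t)-Bu_i(t)+Bu_j(t).
\end{equation}
A follower that stores $Ay_{ij}(t)-Bu_i(t)$ for one step therefore learns $Bu_j(t)$. We use this to pass signals.

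In the next three subsections, $(A,B)$ is stabilizable and $\G$ is fixed and rooted. Since $A$ is not nilpotent, $B\ne0$. Fix $K$ with $(A-BK)^n=0$ and $v$ with $Bv\ne0$, and put
$$\ell=2n+7.$$

\subsection{The Controller}\label{secCtrl}

Each follower has a counter modulo $\ell$, which cuts time into \emph{rounds} of $\ell$ steps. The counters of different followers need not agree. Follower $i$ also stores a \emph{parent} $\pi_i\in N_i$, a \emph{watch list} $W_i\subseteq N_i$, and a \emph{mode}, which is \emph{off}, \emph{on} or \emph{closing}. Neighbors are stored by their positions in $y_i$.

A round is \emph{idle} or \emph{active}. In an idle round all inputs are zero. In an active round the successive inputs are
\begin{equation}\label{eqWord}
\underbrace{v,\dots,v}_{n+3},\ 0,\ \beta_1v,\ \beta_2v,\ \underbrace{Ky_{i\pi_i},\dots,Ky_{i\pi_i}}_{n},\ 0,
\end{equation}
where each feedback term uses the current measurement. The pair $(\beta_1,\beta_2)$ is $(1,0)$ for the signal \OP, $(0,1)$ for the signal \CL, and $(0,0)$ for no signal. A signal is said to be \emph{sent} at the first instant of its round.

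Using (\ref{eqRel}), follower $i$ records for each neighbor $j$ which of the last $3\ell$ vectors $Bu_j$ were nonzero. Agent $j$ is \emph{calm} at time $t$ if $Bu_j=0$ on $[t-3\ell,t)$.

When a round of $i$ begins at time $t$, the follower reads from its records which neighbors are calm. It has a \emph{conflict} at $t$ if $y_{ij}(t)\ne y_{ij'}(t)$ for two calm neighbors $j,j'$. For each neighbor $j$, it also looks for the first $\tau\in(t-2\ell,t-\ell]$ at which $n+3$ consecutive nonzero entries of the record begin. If there is one, it reads $(\beta_1,\beta_2)$ from the entries for $\tau+n+4$ and $\tau+n+5$. Let $S^o$ and $S^c$ be the sets of neighbors from which it \emph{receives} \OP\ and \CL\ in this way.

The follower then applies exactly one of the following rules, according to its current mode.
\begin{itemize}
\item[R1.] \emph{Off.} If there is a conflict, send \OP\ and change to closing. Otherwise, if $S^o\ne\emptyset$, send \OP, set $W_i=S^o$ and change to on.
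\item[R2.] \emph{On.} Add $S^o$ to $W_i$. If there is a conflict or $S^c\cap W_i\ne\emptyset$, change to closing. Send no signal.
\item[R3.] \emph{Closing.} Send \CL\ and change to off.
\end{itemize}
Finally it chooses the type of the round.
\begin{itemize}
\item[R4.] The round is idle if no signal is to be sent, $\pi_i$ is calm and $y_{i\pi_i}(t)=0$. Otherwise $\pi_i$ is reset to the first calm neighbor, if there is one, and the round is active.
\end{itemize}

This is a controller of the form (\ref{eqCtrl}). For each neighbor it stores one vector of $\F^n$ and $3\ell+1$ bits. The counter, the parent, the mode and the description of the current round take $O(\log\ell+\log d)$ further bits. The total is $O(dn\log p)$ bits for $d\ge1$ neighbors.

For the analysis, let the system start at time $-4\ell$ in an arbitrary state, and disregard the incomplete first round of each follower.

\begin{lem}\label{lemRec}
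At all times $t\ge0$ the records are correct. For each edge $(j,i)$ between followers there is a constant $\theta_{ji}\in[\ell,2\ell)$ such that $i$ receives a signal from $j$ at $t\ge0$ if and only if $j$ sent it at $t-\theta_{ji}$. No signal is received from the leader at such times.
\end{lem}

{\bf Proof:}
These records concern times from $-3\ell$ on. They were computed from (\ref{eqRel}) after the start, and they refer to complete rounds. Every round ends with a zero input. Hence, by (\ref{eqWord}), $n+3$ consecutive nonzero vectors $Bu_j$ occur exactly at the beginning of an active round. Exactly one round of a follower $j$ begins in $(t-2\ell,t-\ell]$. Its distance from $t$ depends only on the phases of the two counters, and it is over by time $t$.\hfill$\Box$

We use Lemma \ref{lemRec} without further mention. The lemmas of the next two subsections remain true if $N$ is only an upper bound on the number of followers.

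\subsection{Lemmas on Rests}

A \emph{rest} of a follower is a maximal interval $I=[s,e)$ made of consecutive idle rounds, where $e=\infty$ is allowed. Its length is $|I|=e-s\ge\ell$. The leader has the single rest $[-4\ell,\infty)$. A rest is \emph{old} if $s<0$ and \emph{new} otherwise. For a rest $I$ of agent $i$, put
$$\delta_I(t)=A^{t-s}\delta_i(s),\qquad t\ge s.$$
Then $\delta_I(t)=\delta_i(t)$ for $s\le t\le e$.

An active round begins with $Bv\neq0$. This gives the following fact.
\begin{itemize}
\item[(F)] Let $Bu_j=0$ on $[t_1,t_2)$, where $t_1\ge-3\ell$ and $t_2\ge t_1+\ell$. Then $j$ has a rest $[s,e)$ with $s<t_1+\ell$ and $e\ge t_2$. In particular, an agent that is calm at $t\ge0$ has a rest with $s\le t\le e$.
\end{itemize}

Let $I=[s,e)$ be a rest of follower $i$ with $e\ge\ell$. Let $\bar s$ be the first nonnegative time at which a round of $I$ begins. Thus $\bar s=s$ if $I$ is new, and $\bar s<\ell$ if $I$ is old. By R4 the parent $j$ of $i$ does not change during $I$. Moreover $x_i(\bar s)=x_j(\bar s)$, and $Bu_j=0$ on $[\bar s-3\ell,e-\ell)$. By (F), $j$ has a rest $I'=[s',e')$ with
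\begin{equation}\label{eqSup}
s'\le\bar s-2\ell,\qquad e'\ge e-\ell.
\end{equation}
We say that $I'$ \emph{supports} $I$. If $I$ is old, so is $I'$. If $I$ is new, then $s'<s\le e'$, and
\begin{equation}\label{eqNew}
|I'|\ge|I|+\ell,\qquad \delta_I(t)=\delta_{I'}(t)\quad(t\ge s).
\end{equation}

\begin{lem}\label{lemChain}
Let $I_0,\dots,I_k$ be distinct rests, each supporting the next, and let $I_0$ be finite. Then $k<2N$.
\end{lem}

{\bf Proof:}
Write $I_a=[s_a,e_a)$ and suppose $k\ge N$. By (\ref{eqSup}), $e_{a+1}\le e_a+\ell$. Hence all these rests are finite and belong to followers. Also, all $e_a$ are nonnegative, because $e_a\ge\ell$ for $a\ge1$. If some $I_a$ is new, all later members are new, their beginnings increase, and their lengths drop by at least $\ell$ at each step.

Two rests $I_a,I_b$ with $a<b\le N$ belong to the same follower, so they are disjoint. If $I_b$ came first in time, then $s_a\ge e_b\ge0$. Then $I_a$ would be new, which forces $s_b>s_a$, a contradiction. Thus $s_b\ge e_a\ge0$. It follows that $I_b$ is new and $|I_b|\le e_b-e_a\le N\ell$. Since $|I_k|\ge\ell$, we get $k-b\le N-1$.\hfill$\Box$

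\begin{lem}\label{lemSettle}
Let $T\ge0$, and suppose that no signal is sent in $[T,T']$. Then all agents are calm throughout $[T+7N\ell,T']$, and all rounds that begin in this interval are idle.
\end{lem}

{\bf Proof:}
Suppose that a rest of follower $i$, with parent $j$, ends at $e\in[T+\ell,T']$. At $e-\ell$, agent $j$ was calm and $y_{ij}=0$. If $Bu_j$ vanished on $[e-\ell,e)$, the same would hold at $e$, and the round beginning at $e$ would be idle. So the supporting rest ends in $[e-\ell,e)$. If $e\ge T+2N\ell$, this argument can be applied $2N$ times in succession, which contradicts Lemma \ref{lemChain}. Hence no rest ends in $[T+2N\ell,T']$.

By (F), an agent that is calm at some time of this interval stays calm up to $T'$, and begins no active round up to $T'$. Let a neighbor of $i$ be calm at $t_0\ge T+2N\ell$, where $t_0+5\ell\le T'$. Consider the round of $i$ that begins in $[t_0,t_0+\ell)$. If it is active, R4 selects a calm parent, which stays calm. The $n$ feedback steps then multiply $y_{i\pi_i}$ by $(A-BK)^n=0$, so the next round is idle. In either case, $i$ is in a rest at time $t_0+2\ell$, and this rest lasts beyond $T'$. So $i$ is calm at $t_0+5\ell$.

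The leader is always calm, and every follower is within distance $N$ of it. Induction on the distance completes the proof.\hfill$\Box$

\subsection{Lemmas on Alarms}

By R1--R3, the signals of a follower alternate between \OP\ and \CL. An \emph{alarm} is an interval $J=[o,c]$ from an \OP\ of a follower to its next \CL, with $c=\infty$ if there is none. Its length is $|J|=c-o\ge\ell$. We first show that alarms die out when conflicts stop.

\begin{lem}\label{lemQuiet}
Let $T\ge0$, and suppose that no follower has a conflict in $[T,T']$. Then no signal is sent in $[T+9N\ell,T']$. Moreover, $\delta_i=0$ and $u_i=0$ on $[T+17N\ell,T']$ for all $i$.
\end{lem}

{\bf Proof:}
We claim that every alarm $[o,c]\subseteq[T,T']$ satisfies
\begin{equation}\label{eqGrow}
c-o\ge(o-T)/2.
\end{equation}
Let the alarm belong to $i$. There are no conflicts, so $i$ reset $W_i$ and changed to on at $o$, and received \CL\ from some $j\in W_i$ at $c-\ell$. This $j$ entered $W_i$ through an \OP\ received in $[o,c-\ell)$. Hence $j$ has an alarm $[o',c']$ with
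$$c'=c-\ell-\theta_{ji},\qquad o'\ge o-\theta_{ji}>o-2\ell.$$
In particular $c-o\ge c'-o'+\ell$. If $o'<T$, then $(o-T)/2<\ell$ and (\ref{eqGrow}) holds. If $o'\ge T$, induction on $c$ gives $c-o\ge(o'-T)/2+\ell\ge(o-T)/2$. This proves the claim.

Suppose that an \OP\ is sent at $t\in[T+6N\ell,T']$. Each \OP\ in $[T,T']$ is caused by an \OP\ sent between $\ell$ and $2\ell-1$ steps earlier. So there are $N+1$ of them at distinct times in $(t-2N\ell,t]$. Two are sent by the same follower. The earlier of these begins an alarm $[o,c]$ with $c<t$, so that $c-o<2N\ell$ and $o>T+4N\ell$. This contradicts (\ref{eqGrow}).

Thus no \OP\ is sent in $[T+6N\ell,T']$, and each follower sends at most one \CL\ there. A \CL\ sent in $[T+6N\ell+\ell,T']$ is therefore due to R2, and is caused by an earlier \CL\ sent less than $3\ell$ steps before it. A \CL\ in $[T+9N\ell,T']$ would thus give $N+1$ of them in $[T+6N\ell,T']$. This proves the first assertion.

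For the second, let $T'\ge T+17N\ell$. By Lemma \ref{lemSettle}, all agents are calm throughout $[T+16N\ell,T']$, and all rounds beginning there are idle. Each follower $i$ begins such a round before $T+17N\ell$. At that time $y_{i\pi_i}=0$ and there is no conflict, so $y_{ij}=0$ for all $j\in N_i$. By (\ref{eqRel}) this persists up to $T'$. Since $\G$ is rooted, all $\delta_i$ vanish.\hfill$\Box$

We next show that repeated conflicts are felt everywhere downstream, however irregularly they occur. Put
$$T_0=2N\ell,\qquad R=3N\ell.$$

\begin{lem}\label{lemShort}
An alarm that opens at a time $o\ge T_0$ has length at most $R$.
\end{lem}

{\bf Proof:}
An alarm opened because of a conflict has length $\ell$. Any other alarm $J$ of a follower $i$, opened at a nonnegative time, is caused by an alarm $J'$ of a neighbor $j$ that opened $\theta_{ji}$ steps earlier. Then $j$ is put in $W_i$, and its \CL\ arrives with the same delay $\theta_{ji}$. By R2 and R3,
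\begin{equation}\label{eqLen}
|J|\le|J'|+\ell.
\end{equation}
Trace the causes of the given alarm backward, for at most $N$ steps. All the alarms found open in $(o-2N\ell,o]$. Either one of them is due to a conflict, or two of them belong to the same follower. In the second case the earlier one closes before the later one opens. In both cases one of the alarms has length less than $2N\ell$. Applying (\ref{eqLen}) at most $N$ times gives the bound.\hfill$\Box$

A follower may be left in mode on by its initial state, and then it passes no \OP\ along. To account for this, call a \CL\ sent at $c\ge T_0$ a \emph{release} if its sender sent no \OP\ in $[T_0,c]$. Signals alternate, so there are at most $N$ releases in the whole run.

\begin{lem}\label{lemReach}
Let follower $i$ have a conflict at $t\ge T_0$, and let $z$ be reachable from $i$ or equal to $i$. Then, at some time $t'\ge T_0$ with $|t'-t|\le4N^2\ell$, either $z$ sends \OP\ or some follower sends a release.
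\end{lem}

{\bf Proof:}
Say that a follower is \emph{prompted} at $\tau\ge T_0$ if at that time it has a conflict or receives an \OP\ sent at $T_0$ or later. We claim that it then sends \OP\ in $[\max(T_0,\tau-R),\tau]$ or a release in $[\tau,\tau+R+\ell]$.

If its mode is off, it sends \OP\ at $\tau$. Suppose that its mode is not off. If it sent an \OP\ in $[T_0,\tau)$, then its latest alarm has not closed before $\tau$. By Lemma \ref{lemShort}, that alarm opened at $\tau-R$ or later. If it sent no such \OP, its next \CL\ is a release. This is sent by $\tau+\ell$ if the mode is closing or there is a conflict. Otherwise R2 puts the sender of the received \OP\ on the watch list. By Lemma \ref{lemShort}, the \CL\ of that sender arrives by $\tau+R$, and the release is sent by $\tau+R+\ell$. The claim is proved.

Now follow a path from $i$ to $z$ with at most $N$ vertices. Follower $i$ is prompted at $t$. If a vertex prompted at $\tau$ sends \OP\ as in the claim, the next vertex is prompted within $R$ steps of $\tau$. So we meet a release or an \OP\ of $z$ within $NR+\ell\le4N^2\ell$ steps of $t$.\hfill$\Box$

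\subsection{Theorems}

\begin{thm}\label{thmMain}
Suppose that $A$ is not nilpotent and $\G$ is fixed. Some finite-state controller achieves consensus on $\G$ if and only if (i) $(A,B)$ is stabilizable and (ii) $\G$ is rooted.

If (i) holds, the controller of Section \ref{secCtrl} achieves consensus on all rooted graphs. It depends only on $(A,B)$ and uses $O(n\log p)$ bits per neighbor. For all initial states, $x_i=x_0$ and $u_i=0$ hold for all $i$ once $72(2n+7)N^3$ steps have elapsed.
\end{thm}

{\bf Proof:}
\emph{Necessity:} The class of $\delta_i$ in $\F^n/\mathcal R$ evolves under the map induced by $A$, whatever the input. Its initial value is arbitrary, which gives (i). The trajectory of a follower that is not reachable from the leader does not depend on the leader's initial state. It cannot eventually equal both $0$ and $A^tw$, with $w$ as in (\ref{eqPer}). This gives (ii).

\emph{Sufficiency:} Put $T_1=49N^3\ell$ and $T_2=T_1+2N\ell$.

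\emph{Step 1: every old rest $I=[s,e)$ with $e>T_1$ satisfies $\delta_I(T_1)=0$.} This is clear for the leader. Let $I$ belong to a follower $z$. Then $z$ sends no signal in $[0,T_1]$. Let $\G_z$ be the subgraph induced by $z$ and all vertices from which $z$ is reachable. It is rooted and contains all neighbors of its vertices. So it evolves autonomously, and the lemmas apply to it.

Consider the $N+1$ windows $[\tau_a,\tau_a+17N\ell]$, where
$$\tau_a=T_0+26aN^2\ell,\qquad a=0,\dots,N.$$
After each window is enlarged by $4N^2\ell$ on both sides, they are still disjoint, and all of them end by $T_1$. If every window contained a conflict in $\G_z$, Lemma \ref{lemReach} would give $N+1$ distinct releases, which is impossible. So some window contains no conflict in $\G_z$. By Lemma \ref{lemQuiet} applied to $\G_z$, $\delta_z$ vanishes at the end of that window. This time lies in $I$ and is at most $T_1$, so $\delta_I(T_1)=0$.

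\emph{Step 2: an agent $j$ that is calm at $t\ge T_2$ has $\delta_j(t)=0$.} By (F), $j$ has a rest $I=[s,e)$ with $s\le t\le e$. Follow supports backward from $I$ until the first old rest. The beginnings strictly decrease along the way. We obtain distinct rests $I_0,\dots,I_k=I$, each supporting the next, of which only $I_0$ is old. If $I_0$ ended by $T_1$, then (\ref{eqSup}) and Lemma \ref{lemChain} would give
$$t\le e\le T_1+k\ell<T_2.$$
So Step 1 applies to $I_0$. By (\ref{eqNew}),
$$\delta_j(t)=\delta_I(t)=\delta_{I_0}(t)=A^{t-T_1}\delta_{I_0}(T_1)=0.$$

\emph{Step 3.} By Step 2, there is no conflict at any time $t\ge T_2$. By Lemma \ref{lemQuiet}, all $\delta_i$ and $u_i$ vanish from time $T_2+17N\ell\le68N^3\ell$ on. The system started at $-4\ell$, so at most $72N^3\ell$ steps have elapsed by then.\hfill$\Box$

\begin{rem}
The sufficiency proof uses the finiteness of the field only to count bits. The same rules give the same time bound over any field, provided that $B\ne0$ and $A-BK$ is nilpotent for some $K$. Over the reals they rely on exact tests for zero, so no robustness to noise is claimed.
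\end{rem}

The controller is nonlinear, and the theorem concerns fixed graphs. Both restrictions are forced, by one combinatorial fact. Let $*$ be a binary operation on a finite set $S$. A \emph{labeled graph} is a rooted graph in which every follower has two ordered neighbors, together with labels $\sigma_i\in S$, such that $\sigma_i=\sigma_j*\sigma_{j'}$ whenever $i$ has first neighbor $j$ and second neighbor $j'$.

\begin{lem}\label{lemLabel}
For any distinct $a,b\in S$, there is a labeled graph with $\sigma_0\in\{a,b\}$ and $\sigma_i\ne\sigma_0$ for some $i$.
\end{lem}

{\bf Proof:}
Let $h(\sigma)=\sigma*b$. Suppose first that $h$ has a periodic point other than $b$. Write its cycle twice around a directed ring of followers. Each follower has its predecessor as first neighbor and the leader, labeled $b$, as second neighbor. This is the required graph.

Otherwise $h(b)=b$ and $h^k(a)=b$ for $k=|S|$. Take the path $0\to1\to\dots\to k+2$ for the first neighbors, and put $\sigma_i=h^i(a)$. As second neighbor of $i$, take one of $k,k+1,k+2$ that differs from $i$ and $i-1$. These three vertices are labeled $b$, while $\sigma_0=a$.\hfill$\Box$

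\begin{thm}\label{thmLim}
Suppose that $A$ is not nilpotent.
\begin{itemize}
\item[(i)] Every linear controller (\ref{eqCtrl}) fails to achieve consensus on some fixed rooted graph in which each follower has at most two neighbors.
\item[(ii)] Every finite-state controller (\ref{eqCtrl}) fails to achieve consensus under some periodic sequence of rooted graphs on a common vertex set, in which each follower always has exactly two neighbors.
\end{itemize}
\end{thm}

{\bf Proof:}
Take $w$ and $P$ from (\ref{eqPer}). Let $S=(\F^n)^P$, and regard its elements as $P$-periodic state sequences. Then $a=(w,Aw,\dots,A^{P-1}w)$ and $b=0$ are two distinct trajectories of the leader. Regard a follower with two neighbors as a system with state $(x_i,q_i)$ and output $x_i$, whose two inputs are the states of its neighbors.

(i) Suppose that a linear controller achieves consensus on all the graphs in question. Take the edges $(0,1),(0,2),(1,2)$, and start $x_0$, $x_1$ and $q_1$ at zero. They stay zero. Hence the output of the two-input system eventually vanishes under zero inputs, from every initial state.

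Now apply inputs $\sigma,\sigma'\in S$. The difference between a trajectory and its shift by $P$ is a trajectory under zero inputs, so the output is eventually $P$-periodic. Starting instead from the state reached after a large multiple of $P$ steps, we obtain an output in $S$. Call it $\sigma*\sigma'$. With these initial states, the labels of any labeled graph form a trajectory of the network. Lemma \ref{lemLabel} gives a contradiction.

(ii) For inputs $\sigma,\sigma'\in S$, the $P$-step transition map acts on the finite set $\F^n\times Q_2$. Choose a cycle $\Gamma$ of this map and a state $\gamma\in\Gamma$. Let $\sigma*\sigma'$ be the output over $P$ steps from $\gamma$.

Take the labeled graph of Lemma \ref{lemLabel}. Replace each follower by a group of followers, one started in each state of its cycle $\Gamma$. At every multiple of $P$, call the member in state $\gamma$ the representative of its group. The leader represents itself. During the next $P$ steps, give all members of a group, as first and second neighbors, the representatives of the corresponding two vertices.

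By induction on these blocks of $P$ steps, each representative outputs the label of its group, and the states within each group are permuted cyclically. The resulting sequence of graphs is periodic. Each graph is rooted, because the representatives form a copy of the labeled graph and every other follower has representatives as neighbors. In every block some representative differs from the leader.\hfill$\Box$

\begin{rem}
In \cite{xu14}, arbitrary switching is allowed when the union of the graphs is acyclic and the weighted in-degrees are equal and nonzero. Part (ii) shows that these hypotheses cannot be replaced by rootedness of each graph, even with nonlinear finite-state control. Finitely many changes do no harm: if the final graph is rooted, Theorem \ref{thmMain} applies from the last change on, whatever the memories then contain.
\end{rem}

\subsection{Example}

Let $p=2$, $n=1$ and $A=B=K=v=1$, with edges $(0,1),(1,2),(2,1)$. The linear protocol $u_i=\sum_{j\in N_i}y_{ij}$ maps $(\delta_1,\delta_2)$ to $(\delta_1+\delta_2,\delta_1)$. Every nonzero error oscillates with period $3$.

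For the controller of Section \ref{secCtrl}, $\ell=9$. Let $x_0=0$ and $x_1=x_2=1$, with $\pi_1=2$ and $\pi_2=1$, so that the followers confirm each other's wrong value. Let the leader be the first neighbor of follower 1. Both followers begin a round at time $0$ in mode off, with memories consistent with zero past inputs. The run is as follows, where ``active'' means active without a signal.

\begin{center}
\begin{tabular}{c|cc}
round & follower 1 & follower 2\\\hline
0 & \OP & idle\\
1 & \CL & \OP\\
2 & \OP & active\\
3 & idle & \CL\\
4 & idle & active\\
5 & \CL & active\\
6, 7, 8 & idle & active\\
$\ge9$ & idle & idle
\end{tabular}
\end{center}

Follower 1 has a conflict in round 0. The resulting alarm travels around the cycle with lengths of one, two and three rounds. The third \OP\ reaches follower 2 while it is closing, and goes no further. From time $81$ on, all states are $0$ and all inputs vanish.

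\section{Conclusions}

For non-nilpotent linear agents over a finite field that measure the relative state of each neighbor, stabilizability and a spanning tree rooted at the leader are necessary and sufficient for consensus on a fixed digraph. One controller serves all such graphs in polynomial time, with no communication channel and with memory per neighbor independent of the network. No linear time-invariant controller does the same, and no finite-state controller tolerates arbitrary switching among rooted graphs. On a directed path, the leader's state needs $N$ steps to influence the last follower. The gap between this and our cubic bound remains open, as does the case of relative output measurements.

\end{document}
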